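\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\title{An elementary proof of the strong converse for the\\
quantum capacity of the erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A channel capacity obeys a strong converse if the fidelity of communication
tends to zero at every larger rate. For unassisted quantum communication over
the finite-dimensional erasure channel, Wilde and Winter proved this for
almost all codes. It was extended to all codes in 2026, by means of polynomial
approximation theory or continuity bounds for R\'enyi capacities. The present
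paper gives a short, self-contained proof that the fidelity of every code
decays exponentially at any fixed rate above the quantum capacity of this
channel. The proof combines a no-cloning estimate with the fact that the
constant term of a polynomial is its average over a circle. By a separate
dimension count, we also recover the explicit exponent and the doubly
exponential tail bound of Wilde and Winter for Haar-random codes, with an
additional term that is needed only for erasure probabilities above $1/2$.
\end{abstract}

\section{Introduction}

The quantum capacity of a noisy channel is the largest rate at which the
channel can carry qubits with vanishing error. One of the first channels for
which it was computed is the quantum erasure channel \cite{GBP97}, which acts
on a state $\rho$ of a $d$-dimensional system as
\begin{equation}
\cN_p(\rho)\equiv(1-p)\rho+p\ket{e}\bra{e}.
\end{equation}
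Here $d\geq2$, $p\in[0,1]$, and the flag $\ket{e}$ is orthogonal to all
inputs. Bennett, DiVincenzo, and Smolin \cite{BDS97} found its capacity to be
\begin{equation}
Q\equiv\max\{1-2p,0\}\log d,
\end{equation}
with logarithms in base two. Their converse rests on the no-cloning theorem
and shows that the fidelity cannot tend to one at a rate $R>Q$. A strong
converse asserts that it must tend to zero.

Progress on the stronger assertion came in stages. Sharma and Warsi
\cite{SW12} proved it for maximally entangled channel inputs, and Morgan and
Winter \cite{MW14} proved a ``pretty strong converse'' for degradable
channels. Wilde and Winter \cite{WW14} then showed that, for $R>Q$, the
fidelity is exponentially small for all codes outside a set of doubly
exponentially small Haar measure. Their proof relies on the monotonicity of
the R\'enyi relative entropy, an operator-norm estimate for random matrices,
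and Levy's lemma.

The exceptional set was removed by Kondra, Brinster, Kampermann, Bru\ss, and
Wyderka \cite{KBKBW26}, whose theorem covers all finite-dimensional degradable
and antidegradable channels. They bound the overlap of two decoders that share
few systems, and they sum these overlaps against signed weights, obtained from
a low-degree approximation of the NOR function with exponentially small error.
A further reduction handles channels of positive capacity. Two proofs for
arbitrary finite-dimensional channels followed. Beigi and Tomamichel
\cite{BT26} combine the approximation of NOR with a blowing-up lemma, a
one-shot coding theorem, and the weak converse. Cheng and Tomamichel
\cite{CT26} prove continuity of the regularized R\'enyi coherent information
through an integral representation. For the erasure channel itself, Wilde
\cite{W26} has since obtained second-order asymptotics at fixed error, by
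bounding the average performance over erasure patterns of a given size.

In this paper, we give an elementary proof of the theorem of Wilde and Winter
in its strengthened form, with no exceptional codes. We attach to each code a
polynomial that is bounded by one on the unit disc and whose value at the
origin is at least the square of the fidelity. For $R>Q$, no-cloning makes
this polynomial exponentially small on an arc, and this forces it to be
exponentially small at the origin. The argument treats every $p$ and every
block length at once. It uses no entropies, random matrices, concentration of
measure, approximation theorems, or coding theorems.

We do not claim that the exponent so obtained matches the explicit one in
\cite{WW14}. We therefore also derive the quantitative bounds for Haar-random
codes directly, by counting monomials. This gives a second, independent proof
of the statement for almost all codes.

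Several ingredients are borrowed. The overlap bound (Lemma~\ref{lem:overlap})
and the plan of summing overlaps against weights that need not be positive are
due to Kondra et al.\ \cite{KBKBW26}. Our polynomial is the noise stability
from the analysis of Boolean functions \cite{OD14}, taken at a complex
correlation. Multiplying rotated copies of a function that is small on an arc
is a classical device of complex analysis, used for example in \cite{NP17}.
Replacing Levy's lemma by moments on the symmetric subspace follows Harrow
\cite{H13}. Our main contribution is the observation that product weights with
one complex parameter make both the polynomial approximation and the reduction
in \cite{KBKBW26} unnecessary for the erasure channel.

Section~\ref{sec:codes} defines the codes, and Section~\ref{sec:overlap}
proves the no-cloning bound. Section~\ref{sec:main} deduces the strong
converse. Section~\ref{sec:random} treats Haar-random codes, and we close with
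an open question.

\section{Entanglement generation codes}
\label{sec:codes}

A scheme that transmits qubits can also distribute entanglement, so it is
enough to prove a converse for entanglement generation. An $(n,M)$ code
consists of a state $\ket{\phi}_{AA_1\cdots A_n}$ and a decoding channel
$D_{B^n\to\hat B}$, where $|A|=|\hat B|=M$ and $|A_j|=d$. Alice keeps $A$ and
sends each $A_j$ through the channel, after which Bob applies $D$. The rate is
$\frac1n\log M$, and the fidelity is
\begin{equation}
F\equiv\bra{\Phi}\,(D\circ\cN_p^{\otimes n})(\phi)\,\ket{\Phi},
\qquad
\ket{\Phi}\equiv\frac{1}{\sqrt M}\sum_{i=1}^{M}\ket{i}_A\ket{i}_{\hat B}.
\end{equation}
We write $\phi$ for $\ket\phi\bra\phi$, and likewise for $\Phi$, and we omit
identity operators. Since $F$ is linear in the initial state, a bound for all
pure initial states also holds for mixed ones.

Put $q\equiv1-p$. The set $S\subseteq\{1,\ldots,n\}$ of positions that reach
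Bob has probability $\mu(S)\equiv q^{|S|}p^{n-|S|}$. Given $S$, the decoder
receives the systems $A_S\equiv\bigotimes_{j\in S}A_j$ together with fixed
flags, so it acts as a channel from $A_S$ to $\hat B$. Let
$V_S:A_S\to\hat BG$ be an isometric extension of this channel. Then
\begin{equation}
F=\sum_S\mu(S)\bra\phi\Lambda_S\ket\phi,
\qquad\text{where}\qquad
\Lambda_S\equiv V_S^\dagger\,\Phi\,V_S .
\label{eq:F}
\end{equation}
The operator $\Lambda_S$ acts on $AA_S$ and satisfies $0\leq\Lambda_S\leq I$.

\section{No-cloning bound for two erasure patterns}
\label{sec:overlap}

Two decoders that share few systems cannot both produce maximal entanglement
with $A$. The following form of this principle is essentially
\cite[Eq.~(25)]{KBKBW26}, and we prove it in full.

\begin{lemma}
\label{lem:overlap}
For all $S$ and $T$, we have
$\|\Lambda_S\Lambda_T\|_\infty\leq d^{|S\cap T|}/M$.
\end{lemma}

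\begin{proof}
Label the outputs of $V_T$ as $\hat B'G'$, and let $\Phi'$ be the maximally
entangled state on $A\hat B'$. Then $\|\Phi\Phi'\|_\infty=1/M$, because
$\bra{\Phi}_{A\hat B}\ket{\Phi'}_{A\hat B'}
=\frac1M\sum_i\ket{i}_{\hat B'}\bra{i}_{\hat B}$.

Let $\{\ket x\}$ be an orthonormal basis of $A_{S\cap T}$. Fixing the shared
input to be $\ket x$ gives isometries on disjoint systems,
\[
X_x\equiv V_S\ket x:A_{S\setminus T}\to\hat BG,
\qquad
Y_x\equiv V_T\ket x:A_{T\setminus S}\to\hat B'G',
\]
and $V_SV_T^\dagger=\sum_xX_x\otimes Y_x^\dagger$. Since $Y_x^\dagger$ does
not act on $A\hat B$ and $X_x$ does not act on $A\hat B'$,
\[
\Lambda_S\Lambda_T
=\sum_xV_S^\dagger\,\Phi\,(X_x\otimes Y_x^\dagger)\,\Phi'\,V_T
=\sum_xV_S^\dagger Y_x^\dagger\,\Phi\Phi'\,X_xV_T .
\]
There are $d^{|S\cap T|}$ terms, each of norm at most $1/M$.
\end{proof}

\section{Strong converse for all codes}
\label{sec:main}

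\begin{theorem}
\label{thm:main}
Let $d\geq2$, $p\in[0,1]$, and $R>Q$. There is a constant $c>0$, depending
only on $d$, $p$, and $R$, such that for all $n\geq1$, every $(n,M)$ code for
$\cN_p$ with $M\geq2^{nR}$ has fidelity $F\leq2^{-cn}$.
\end{theorem}

\begin{proof}
Identify $S$ with its indicator string $S_1\cdots S_n$, and so with a basis
state $\ket S$ of $n$ qubits. Consider the orthonormal qubit states
$\ket u\equiv\sqrt p\ket0+\sqrt q\ket1$ and
$\ket v\equiv\sqrt q\ket0-\sqrt p\ket1$, and define a polynomial in
$z\in\mathbb C$ by
\begin{equation}
h(z)\equiv\bra\Psi\big(\ket u\bra u+z\ket v\bra v\big)^{\otimes n}\ket\Psi,
\qquad
\ket\Psi\equiv\sum_S\sqrt{\mu(S)}\,\ket S\otimes\Lambda_S\ket\phi ,
\label{eq:h}
\end{equation}
where the tensor power acts on the $n$ qubits. The vector $\ket\Psi$ has norm
at most one, and the tensor power is a contraction for $|z|\leq1$. Hence
\begin{equation}
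|h(z)|\leq1\qquad\text{for }|z|\leq1.
\label{eq:disc}
\end{equation}
Also $\bra{u}^{\otimes n}\ket S=\sqrt{\mu(S)}$, so (\ref{eq:F}) and the
Cauchy--Schwarz inequality give
\begin{equation}
h(0)=\Big\|\sum_S\mu(S)\Lambda_S\ket\phi\Big\|^2\geq F^2 .
\label{eq:origin}
\end{equation}

We next find an arc on which $h$ is small. Expanding (\ref{eq:h}) gives
\begin{equation}
h(z)=\sum_{S,T}\bra\phi\Lambda_S\Lambda_T\ket\phi\prod_{j=1}^nw_{S_jT_j},
\qquad
\begin{pmatrix}w_{00}&w_{01}\\w_{10}&w_{11}\end{pmatrix}
\equiv
\begin{pmatrix}p(p+zq)&pq(1-z)\\pq(1-z)&q(q+zp)\end{pmatrix}.
\label{eq:w}
\end{equation}
For every $s\in[0,1]$, Lemma~\ref{lem:overlap} implies
\[
|\bra\phi\Lambda_S\Lambda_T\ket\phi|
\leq\min\{1,d^{|S\cap T|}2^{-nR}\}
\leq d^{s|S\cap T|}2^{-snR}.
\]
After we take absolute values and insert this bound, the sum in (\ref{eq:w})
factorizes:
\begin{equation}
|h(z)|\leq b_s(z)^n,
\qquad
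b_s(z)\equiv2^{-sR}\big(|w_{00}|+2|w_{01}|+d^s|w_{11}|\big).
\label{eq:b}
\end{equation}
At the point $z_0\equiv-\min\{p,q\}/\max\{p,q\}\in[-1,0]$, the triple
$(w_{00},w_{01},w_{11})$ equals $(0,p,1-2p)$ if $p\leq1/2$, and $(1-2q,q,0)$
if $p\geq1/2$. In both cases,
\[
b_s(z_0)=2^{-sR}(1-\lambda+\lambda d^s),
\qquad\lambda\equiv\max\{1-2p,0\}.
\]
At $s=0$, the function $\log b_s(z_0)$ vanishes and has derivative $Q-R<0$. We
can thus fix $s\in(0,1]$ and $\gamma$ with $b_s(z_0)<\gamma<1$. By continuity,
there is an integer $N\geq1$ such that
\begin{equation}
b_s(z_0e^{i\theta})\leq\gamma\qquad\text{for }|\theta|\leq\pi/N .
\label{eq:arc}
\end{equation}
The choices of $s$, $\gamma$, and $N$ depend only on $d$, $p$, and $R$.

Finally, consider the polynomial
$H(z)\equiv\prod_{m=0}^{N-1}h(e^{2\pi im/N}z)$. At any point
$z=z_0e^{i\theta}$, one of its $N$ factors is evaluated on the arc in
(\ref{eq:arc}), and so has modulus at most $\gamma^n$ by (\ref{eq:b}). The
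other factors have modulus at most one by (\ref{eq:disc}). Together with
(\ref{eq:origin}), this yields
\[
F^{2N}\leq h(0)^N=H(0)
=\frac1{2\pi}\int_0^{2\pi}H(z_0e^{i\theta})\,d\theta\leq\gamma^n .
\]
The theorem follows with $c=\frac1{2N}\log(1/\gamma)$.
\end{proof}

In particular, the strong converse holds for almost all codes, as asserted in
\cite{WW14}: the set of codes with rate at least $R$ and fidelity above
$2^{-cn}$ is empty.

\begin{remark}
For real $z\in[z_0,1]$ and $0<p<1$, the weights in (\ref{eq:w}) describe two
erasure patterns whose bits have correlation coefficient $z$. The fidelity is
controlled by independent patterns ($z=0$). No-cloning is most effective for
patterns that overlap as little as possible ($z=z_0$). These share $\lambda n$
systems on average, or $nQ$ qubits, which is how the capacity enters the
proof.
\end{remark}

\section{Explicit bounds for almost all codes}
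\label{sec:random}

We now recover the quantitative estimates of \cite{WW14}, without using
Sections~\ref{sec:overlap} and~\ref{sec:main}. Let $F(\phi)$ be the fidelity
of the initial state $\phi$ with its best decoder. For a random variable
$Z\geq0$, write $\|Z\|_k\equiv(\E Z^k)^{1/k}$. We need one standard fact about
the Haar measure (see \cite{H13}): for a Haar-random state $\ket\phi$ in
$\mathbb C^L$, the operator $\E\,\phi^{\otimes k}$ is the projector onto the
symmetric subspace divided by its dimension $\binom{L+k-1}{k}$. This dimension
is at least $(L/k)^k$, so
\begin{equation}
\E\,\phi^{\otimes k}\leq(k/L)^k\,I .
\label{eq:sym}
\end{equation}

\begin{lemma}
\label{lem:moments}
Let $\ket\phi\in\mathbb C^a\otimes\mathbb C^b$ be Haar random, let
$1\leq r\leq a$, and let $\Gamma_r$ be the sum of the $r$ largest eigenvalues
of its marginal on $\mathbb C^a$. For every integer $k\geq1$,
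\[
\|\Gamma_r\|_k\leq\frac{16\max\{k,ra,rb\}}{ab}.
\]
\end{lemma}

\begin{proof}
Since $\|\cdot\|_k$ is nondecreasing in $k$, we may assume that $k\geq ra$ and
$k\geq rb$. Let $\Pi$ project onto the span of the vectors
$\ket\psi^{\otimes k}$, where $\ket\psi=\sum_{j=1}^r\ket{x_j}\ket{y_j}$ ranges
over all vectors of Schmidt rank at most $r$. Truncating the Schmidt
decomposition of $\ket\phi$ and normalizing gives a unit vector of this form
with $|\langle\psi|\phi\rangle|^2=\Gamma_r$. Hence
$\Gamma_r^k\leq\Tr\{\Pi\,\phi^{\otimes k}\}$.

Now $\ket\psi^{\otimes k}$ is a polynomial with fixed vector coefficients,
homogeneous of degree $k$ in the $ra$ coordinates of the $x_j$ and of degree
$k$ in the $rb$ coordinates of the $y_j$. It lies in the span of these
coefficients. There are $\binom{m+k-1}{k}\leq4^k$ monomials of degree $k$ in
$m\leq k$ variables, so $\Tr\Pi\leq16^k$. By (\ref{eq:sym}), we get
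$\E\,\Gamma_r^k\leq(16k/(ab))^k$.
\end{proof}

\begin{theorem}
\label{thm:random}
Let $d\geq2$, $p\in[0,1]$, and $s\in(0,1)$. Let the initial state of an
$(n,M)$ code for $\cN_p$ be Haar random in dimension $L\equiv Md^n$, and put
\begin{equation}
g\equiv\Big(\frac{32}{M}\Big)^{s}\big(qd^s+pd^{-s}\big)^n+\frac{32}{M^2}.
\label{eq:g}
\end{equation}
Then $\E F(\phi)\leq g$, and
$\Pr\{F(\phi)\geq2\tau\}\leq2\exp(-L\tau/128)$ for every $\tau\geq g$.
\end{theorem}

\begin{proof}
Fix $S$, and let $F_S$ be the maximum of $\bra\phi\Lambda_S\ket\phi$ over
decoders. Set $a\equiv Md^{|S|}$ and $b\equiv d^{n-|S|}$. Since
$\Tr_A\Phi=I/M$, the trace of $\Lambda_S$ on $AA_S$ is $t\equiv d^{|S|}/M$,
whatever the decoder. In an eigenbasis of $\phi_{AA_S}$, the diagonal entries
of $\Lambda_S$ therefore lie in $[0,1]$ and sum to $t$. It follows that
$F_S\leq\min\{1,t\}\,\Gamma_r$ with $r\equiv\lceil t\rceil$. As
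$\min\{1,t\}\,r\leq2t$, Lemma~\ref{lem:moments} gives
\[
\|F_S\|_k\leq\frac{32t}{b}+\frac{32t}{a}+\frac{16k}{L}
=\frac{32\,d^{2|S|-n}}{M}+\frac{32}{M^2}+\frac{16k}{L}.
\]
Because $F_S\leq1$, we may replace the first term on the right by its $s$th
power. Now $F(\phi)\leq\sum_S\mu(S)F_S$, so the triangle inequality and the
binomial theorem give
\[
\|F(\phi)\|_k\leq g+16k/L .
\]
For $k=1$ the term $16k/L$ can be omitted throughout, since then $k\leq ra$ in
Lemma~\ref{lem:moments}. This proves $\E F(\phi)\leq g$.

For the tail, take $k\equiv\lfloor L\tau/32\rfloor$. If $k\geq1$, then
$\|F(\phi)\|_k\leq3\tau/2$, and Markov's inequality gives
$\Pr\{F(\phi)\geq2\tau\}\leq(3/4)^k$. The latter bound is trivial if $k=0$.
Finally, $(3/4)^k\leq2\exp(-L\tau/128)$.
\end{proof}

Suppose that $M\geq2^{nR}$ with $R>Q$. Since
$\frac1s\log(qd^s+pd^{-s})\to(1-2p)\log d$ as $s\to0$, the quantity $g$ decays
exponentially in $n$ for a small fixed $s$. Moreover $g\geq L^{-s}$, so
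$Lg\geq d^{(1-s)n}$. The fraction of codes with fidelity at least $2g$ is thus
doubly exponentially small.

To compare with \cite{WW14}, take $s=(\alpha-1)/\alpha$ with
$\alpha\in(1,2]$. By concavity of $x^{1/\alpha}$, the first term of $g$ is at
most
\begin{equation}
32^{\alpha-1}\,
2^{-n\frac{\alpha-1}{\alpha}
\left(R-\frac1{\alpha-1}\log\left[qd^{\alpha-1}+pd^{1-\alpha}\right]\right)},
\label{eq:WW}
\end{equation}
which is their bound on the expected fidelity, with $32$ as the universal
constant. For $p\leq1/2$ we have $qd^s+pd^{-s}\geq1$, so the second term of
$g$ is at most $32$ times the first. Our tail bound has $L\tau$ in the
exponent, where Levy's lemma gives only a multiple of $L\tau^2$.

\begin{remark}
For $p>1/2$, a term of order $M^{-2}$ cannot in general be omitted, although
it does not appear in \cite{WW14}. A decoder that outputs $I/M$ always
achieves fidelity $M^{-2}$. For large $n$, this exceeds (\ref{eq:WW}) when,
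for example, $p=1$, $\alpha=2$, and $M=\lceil2^{nR}\rceil$ with
$0<3R<\log d$. The extra term decays exponentially at every positive rate, so
their strong converse is unaffected.
\end{remark}

\section{Conclusion}

We have shown that the exponential strong converse for the quantum capacity of
the erasure channel follows, for all codes, from a no-cloning bound and the
mean value property of polynomials. For Haar-random codes, a count of
monomials gives an explicit exponent and a doubly exponential tail.

We made no attempt to optimize the exponent in Theorem~\ref{thm:main}, whose
proof uses the bound (\ref{eq:b}) on one short arc although it holds in the
whole plane. It would be interesting to know how close to the optimal strong
converse exponent one can come by using it everywhere.

\end{document}
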